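# A class of threshold-free location invariant estimators of the extreme value index with null bias at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Peng and Nadarajah (2008) obtained a centred normal limit for a location invariant tail index estimator whose three tuning quantities depend on the unknown distribution. Under the same second order condition, and for every real index, we construct one location and scale invariant statistic that needs no such quantities. Its error, multiplied by the square root of the oracle number of order statistics, converges to $N(0,\varepsilon)$ for any prescribed $\varepsilon>0$. The rate is polynomially faster, the second order function may contain any slowly varying factor, and the result extends to expansions of every finite order. We also obtain mean squared error and deviation bounds, a matching lower bound, and confidence intervals.

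## 1. Introduction

This paper concerns asymptotically unbiased estimators of the extreme value index $\gamma$ that are unchanged under $X\mapsto aX+b$, $a>0$. Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and order statistics $X_{(1)}\ge\dots\ge X_{(n)}$. Put $U(t)=F^{\leftarrow}(1-1/t)$ and $D_a(x)=\int_1^x y^{a-1}dy$. The usual second order condition is

$$\lim_{t\to\infty}\frac{\{U(tx)-U(t)\}/a(t)-D_\gamma(x)}{A(t)}=D_{\gamma+\rho}(x),\qquad x>0,\tag{1.1}$$

where $\rho<0$, $|A|\in RV_\rho$ (regular variation with index $\rho$), and $A$ is eventually of constant sign.

For $\gamma>0$, Li, Peng and Nadarajah (2008) combined the estimators of Fraga Alves (2001) and Caeiro and Gomes (2002) into a location invariant family $\widehat\gamma_n^{(\alpha)}(k_0,k)$. Their Theorem 2.2 gives $\sqrt{k_0}(\widehat\gamma_n^{(\alpha_0)}(k_0,k)-\gamma)\to N(0,\gamma^2V_{\alpha_0})$ when

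$$\sqrt{k_0}\,(k_0/k)^\gamma\quad\text{and}\quad\sqrt{k_0}\,A(n/k)\quad\text{have finite limits.}\tag{1.2}$$

Here $\alpha_0$ is a function of $\gamma$. The admissible $k_0,k$ depend on $F$, and (1.2) keeps the rate below the optimal one.

Other invariant reduced-bias estimators are due to Drees (1996), Segers (2005), Cai et al. (2013) and Gomes and Henriques-Rodrigues (2016). Their limit theorems also concern levels chosen in relation to the unknown $A$. Hall and Welsh (1985), Drees and Kaufmann (1998), Draisma et al. (1999) and Danielsson et al. (2001) estimate the optimal level consistently when $A(t)\sim ct^\rho$. Without that restriction, the adaptive bounds of Carpentier and Kim (2015) and Boucheron and Thomas (2015) lose a power of $\ln\ln n$ and give no limit law. Recently Zhou (2026) constructed uniformly valid confidence sets for $\gamma>0$ that remove several power terms, given a range for $\rho$ and a bound on the exponent of the remainder.

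We work with (1.1) and its analogues of higher order (cf. Omey and Segers (2009)). For $m\ge1$, write $F\in\mathcal F_m$ if, for all $x>0$ as $t\to\infty$,

$$\frac{U(tx)-U(t)}{c_0t^\gamma}=D_\gamma(x)+\sum_{i=1}^{m-1}c_it^{\rho_i}D_{\gamma+\rho_i}(x)+A(t)\{D_{\gamma+\rho_m}(x)+o(1)\}.\tag{1.3}$$

Here $\gamma\in\mathbb R$, $0=\rho_0>\rho_1>\dots>\rho_m$, $c_0>0$, $c_i\ne0$, $|A|\in RV_{\rho_m}$, and $A$ is eventually of constant sign. All of these are unknown. In (1.1) one may take $a(t)=c_0t^\gamma$ (de Haan and Ferreira (2006), Theorem 2.3.6), so $\mathcal F_1$ is exactly the class (1.1).

Put $\beta=-\rho_m$. The oracle level $\kappa_n=\kappa_n(F)$ is the intermediate sequence determined, up to asymptotic equivalence, by

$$\kappa_nA^2(n/\kappa_n)\to1 .$$

Thus $\kappa_n=n^{2\beta/(1+2\beta)+o(1)}$, and this level balances the variance $1/k$ against the squared bias $A^2(n/k)$. Our main result is a single sequence of statistics with a centred normal limit at rate $\sqrt{\kappa_n}$ on all of $\mathcal F_m$. To our knowledge this is new already for $m=1$.

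The building blocks come from Prony's method for fitting sums of exponentials. Define a linear functional on polynomials of degree at most $2m+1$ by

$$\Lambda_k(x^j)=\frac{X_{(2^jk)}-X_{(2^{j+1}k)}}{X_{(k)}-X_{(2k)}}.$$

By (1.3) these ratios are close to a combination of the powers $z_i^j$, where $z_i=2^{-\gamma-\rho_i}$. Write $z=(z_0,\dots,z_m)\in\Theta=\{0<z_0<\dots<z_m\}$ and

$$\pi(x)=\prod_{i<m}(x-z_i),\qquad d_i=\ln2\int_0^1z_i^v\,dv,$$

$$b_1(z)=\frac{d_m}{d_0}\pi(z_m)^2,\qquad b_2(z)=z_0(z_m-z_0)\pi'(z_0)^2\ln2 .$$

For $r=m,m+1$, let $P_{r,k}$ be the monic polynomial of degree $r$ with $\Lambda_k(x^jP_{r,k})=0$ for $0\le j<r$. Put $k_*=\lfloor n/\ln n\rfloor$ and $\bar k=\lfloor n/(\ln n)^2\rfloor$. Let $\hat z$ be the vector of ordered zeros of $P_{m+1,k_*}$, and let $\hat\beta=\log_2(\hat z_m/\hat z_0)$. With $y_k$ the smallest zero of $P_{m,k}$, set for $k\le\bar k$

$$\hat A(k)=\frac{\Lambda_k(P_{m,k}^2)}{b_1(\hat z)},\qquad \hat\gamma(k)=-\log_2y_k+\frac{\Lambda_k(P_{m,k}^2)}{b_2(\hat z)}.\tag{1.4}$$

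If $\hat z$ is undefined or outside $\Theta$, replace it by a fixed point of $\Theta$. Other undefined statistics are set to zero. For $m=1$, $-\log_2y_k$ is the estimator of Pickands (1975). The estimation of exponents at a higher level follows Gomes and Martins (2002).

We combine the levels by a recursion. Given pairs $(g_l,\alpha_l)_{l\ge0}$, a number $q\in(0,1)$ and an integer $M\ge1$, put $v_0=g_0$, $\delta_0=|\alpha_0|$ and

$$\begin{aligned}v_{l+1}&=\text{the point of }[v_l-\delta_l/M,\ v_l+\delta_l/M]\text{ nearest to }g_{l+1},\\ \delta_{l+1}&=\min(|\alpha_{l+1}|,\,q\delta_l).\end{aligned}\tag{1.5}$$

For $\theta\in[0,1)$, apply (1.5) with $q=2^{-\hat\beta/2}$ to the pairs $(\hat\gamma(k_l),\hat A(k_l))$, where $k_l=\lfloor2^{-\theta-l}\bar k\rfloor$, as long as $k_l\ge1$. The last value, projected onto $[-n,n]$, is denoted by $T_n^{M,\theta}$. This recursion is related to the method of Lepski (1990) and to the nested intervals of Devroye et al. (2016).

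Section 2 states the results, Section 3 compares rates in familiar models, and Section 4 contains the proofs.

## 2. The main results

Throughout, $C$ and $c$ are positive constants depending only on $m$ and $z$, and $a_k=|A(n/k)|$. For a polynomial $Q=\sum_jp_jx^j$ put

$$\psi_h(Q)=d_0^{-1}\Big(\sum_{j\ge h}p_jz_0^{j+1}-\sum_{j>h}p_jz_0^j\Big),\qquad h\ge0 .$$

We need the polynomials and the variance

$$Q_1(x)=\frac{\pi(x)^2(x-z_m)}{b_2(z)(x-z_0)},\qquad Q_2(x)=\frac{\pi(x)^2}{b_1(z)},\qquad \sigma^2(z)=\sum_h2^{-h-1}\psi_h(Q_1)^2 .$$

The function $\sigma$ is continuous, and it is positive because $\psi_{2m}(Q_1)\neq0$. With $B$ a standard Brownian motion, define

$$(G(u),H(u))=\sum_h\big(\psi_h(Q_1),\psi_h(Q_2)\big)\int_{2^hu}^{2^{h+1}u}\frac{dB(v)}v,\qquad u>0.$$

Call a level $k$ *$\eta$-good* if $|\hat\gamma(k)-\gamma|\le\eta a_k$, $|\hat A(k)-A(n/k)|\le\eta a_k$ and $|\hat\beta-\beta|\le\beta/2$. We begin with the statistics (1.4).

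**Theorem 2.1.** *Let $F\in\mathcal F_m$, and let $s$ be the eventual sign of $A$. Then $\hat z\to z$ in probability, and the following hold.*

*(i) For $k\sim u\kappa_n$, in the sense of finite-dimensional distributions in $u>0$,*
$$\sqrt{\kappa_n}\,\big(\hat\gamma(k)-\gamma,\ \hat A(k)\big)\xrightarrow{d}s\,\big(G(u),\ u^\beta+H(u)\big).$$

*(ii) For each $\eta\in(0,1)$, all large $n$ and all $k\le\bar k$,*
$$P(k\text{ is not }\eta\text{-good})\le C\exp(-c\eta^2ka_k^2).$$

The main result follows.

**Theorem 2.2.** *For every $m\ge1$ and $\varepsilon>0$ there are location and scale invariant statistics $T_n=T_n(X_1,\dots,X_n)$ such that, for every $F\in\mathcal F_m$,*

$$\sqrt{\kappa_n}\,(T_n-\gamma)\xrightarrow{d}N(0,\varepsilon).$$

The statistic has the form

$$T_n=T_n^{M,\theta}+\operatorname{sign}(\hat A(\bar k))\frac{W}{\sqrt{\hat\kappa_M}},\qquad \hat\kappa_M=\frac1{I_M(\hat\beta)}\sum_{k=1}^{\bar k}\frac1{1+k\hat A^2(k)/M^2},\tag{2.1}$$

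where $I_M(\beta)=\int_0^\infty(1+u^{1+2\beta}/M^2)^{-1}du$. The variables $\theta,M,W$ are generated from $\hat z$ and the order in which the observations appear. The proof does not use a consistent estimator of $\kappa_n$. Instead, the law of $(M,W)$ compensates exactly for the fluctuations of $\hat\kappa_M$ and $T_n^{M,\theta}$.

The second term of (2.1) serves only to make the limit normal. For accuracy alone the first term suffices, and its limiting tails are lighter than those of any normal law.

**Theorem 2.3.** *Let $F\in\mathcal F_m$ and $M\ge1$. For all $n\ge n_0(F,M)$, all $\theta$ and all $k\le\bar k$,*

$$P\big(|T_n^{M,\theta}-\gamma|>Ca_k/M\big)\le C\exp(-cka_k^2/M^2).\tag{2.2}$$

*Consequently, for every $x>0$,*

$$\limsup_nP\big(\sqrt{\kappa_n}\,|T_n^{M,\theta}-\gamma|>x\big)\le C\exp\big(-cM^{1/\beta}x^{2+1/\beta}\big),\tag{2.3}$$

$$\limsup_n\ \kappa_nE(T_n^{M,\theta}-\gamma)^2\le CM^{-2/(1+2\beta)}.\tag{2.4}$$

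Thus, for large $M$, the actual mean squared error is eventually an arbitrarily small multiple of $1/\kappa_n$. The next result shows that neither the rate nor the exponent $2+1/\beta$ can be improved, even with $F$ held fixed as $n\to\infty$.

**Theorem 2.4.** *Fix $0>\rho_1>\dots>\rho_m=-\beta$, and let $\tilde\gamma_n$ be arbitrary estimators. There are $F\in\mathcal F_m$ with these exponents, $\gamma>0$, $A(t)=t^{-\beta}$ and $\kappa_n=n^{2\beta/(1+2\beta)}$, and a finite constant $C_*$, such that*

$$\limsup_nP\big(\sqrt{\kappa_n}\,|\tilde\gamma_n-\gamma|>x\big)\ge\exp(-C_*x^{2+1/\beta})\qquad\text{for all }x\ge1.$$

In particular, Theorem 2.2 fails for $\varepsilon=0$. Since $\beta$ is arbitrary, any limit law $\mathcal L$ common to all $F\in\mathcal F_m$ satisfies $\mathcal L\{|y|\ge x\}\ge\exp(-x^{2+o(1)})$ as $x\to\infty$. So the normal law has the largest tail exponent possible in Theorem 2.2.

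For confidence intervals an observable norming is needed. Let $k,k'$ range over the powers of two not exceeding $\bar k/4^{m+1}$, and put

$$\hat k=\max\Big\{k:\ k\min_{k'\ge k}\hat A^2(4^{m+1}k')\le1\Big\},\qquad\max\emptyset=1.$$

**Corollary 2.1.** *For every $F\in\mathcal F_m$, both $\hat k/\kappa_n$ and $\kappa_n/\hat k$ are $O_P(1)$, and*
$$\sqrt{\hat k}\,\big(\hat\gamma(\hat k)-\gamma\big)/\sigma(\hat z)\xrightarrow{d}N(0,1).$$

The resulting intervals have asymptotically exact coverage and length $O_P(\kappa_n^{-1/2})$.

## 3. Comparison study

Condition (1.2) forces $k_0^{1+1/(2\gamma)}=O(k)$ and $n/k\ge k_0^{1/(2|\rho|)+o(1)}$. Hence

$$k_0\le n^{\{1+1/(2\gamma)+1/(2|\rho|)\}^{-1}+o(1)}.$$

For $m=1$ the exponent of $\kappa_n$ is $\{1+1/(2|\rho|)\}^{-1}$. The gain is therefore polynomial for every distribution covered by the theorem of Li et al.

Two of their models belong to every $\mathcal F_m$. For Burr$(2,1)$, $U(t)=(t-1)^{1/2}$ and $\rho_i=-i$. For Fréchet$(1)$,
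$$U(t)=-1/\ln(1-1/t)=t-\tfrac12-\tfrac1{12t}-\cdots.$$
The coefficients are, up to sign, the nonzero Gregory coefficients, so $\rho_i=-i-1$. The orders of the errors are as follows.

| Model | Best under (1.2) | Theorem 2.2, $m=1$ | Theorem 2.2, general $m$ |
|---|---|---|---|
| Burr$(2,1)$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-m/(2m+1)}$ |
| Fréchet$(1)$ | $n^{-2/7}$ | $n^{-2/5}$ | $n^{-(m+1)/(2m+3)}$ |

These comparisons are asymptotic. No simulation is reported, and Prony's method may need very large samples.

The order $m$ is a model assumption, and $m=1$ is always admissible under (1.1). As in Li et al., the limits are pointwise in $F$. They do not conflict with the $\ln\ln n$ penalty of Carpentier and Kim (2015), which concerns uniform risk over classes where the bias is only bounded from above.

## 4. Proofs

We use two standard facts (Bingham et al. (1987), Theorems 3.1.16 and 1.5.6). First, (1.3) holds locally uniformly in $x>0$. This is the uniform convergence theorem applied to $U-c_0(D_\gamma+\sum_{i=1}^{m-1}c_iD_{\gamma+\rho_i})$. Second, Potter's bounds give, for large $n$,

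$$\tfrac12(k'/k)^{\beta/2}\le a_{k'}/a_k\le2(k'/k)^{2\beta},\qquad1\le k\le k'\le k_*.\tag{4.1}$$

Note also that $\max_{k\le k_*}a_k\to0$.

By Rényi's representation we may write $X_{(i)}=U(e^{S_i})$, where $S_i=\sum_{l=i}^nY_l/l$ and the $Y_l$ are independent standard exponentials. For $0\le h\le2m+1$ put

$$\zeta_h(k)=S_{2^hk}-S_{2^{h+1}k}-\ln2,\qquad|\zeta(k)|=\max_h|\zeta_h(k)|,\qquad\nu_k(Q)=\sum_h\psi_h(Q)\zeta_h(k).$$

The means of $\zeta_h(k)$ and $S_k-\ln(n/k)$ are $O(1/k)$. The weights $1/l$ are at most $1/k$, and their squares sum to at most $2/k$. Bernstein's inequality therefore gives

$$P(|\zeta(k)|>x)+P(|S_k-\ln(n/k)|>x)\le Ce^{-ckx^2},\qquad0<x\le1.\tag{4.2}$$

Five lemmas precede the proofs of the theorems.

**Lemma 4.1.** *Let $r\in\{m,m+1\}$ and $\Lambda(Q)=\sum_{i<r}w_iQ(z_i)+e(Q)$, where $w_0=1$, all $w_i\ne0$, and $e$ is linear. Put $|e|=\max_{j\le2m+1}|e(x^j)|$ and $\omega=|e|/\min_i|w_i|$. If $\omega\le c$, there is a unique monic $P$ of degree $r$ with $\Lambda(x^jP)=0$ for $j<r$. Its zeros are real and equal $z_i+O(\omega)$, $i<r$. If $r=m$ and $y$ is the smallest zero, then*

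$$y-z_0=\frac{e\big(\pi^2/(x-z_0)\big)}{\pi'(z_0)^2}+O(\omega|e|),\qquad\Lambda(P^2)=e(\pi^2)+O(\omega|e|).$$

*Proof.* Let $\pi_r=\prod_{i<r}(x-z_i)$, and let $\ell_i$ be the Lagrange basis at $z_0,\dots,z_{r-1}$. For $P=\pi_r+\sum_ip_i\ell_i$, the conditions $\Lambda(P\ell_h)=0$ read

$$p_h+w_h^{-1}\sum_ip_i\,e(\ell_i\ell_h)=-e(\pi_r\ell_h)/w_h,\qquad h<r.$$

The matrix of this system is $I+O(\omega)$. So the solution is unique, $p_i=O(\omega)$, and $p_0=-e(\pi_r\ell_0)+O(\omega|e|)$. The zeros of $\pi_r$ are real and simple, which gives the claim on the zeros of $P$.

Let $r=m$. The mean value theorem gives $0=p_0+(y-z_0)\{\pi'(z_0)+O(\omega)\}$. Since $\ell_0=\pi/\{(x-z_0)\pi'(z_0)\}$, the first expansion follows. As $\deg(P-\pi)<m$, we have $\Lambda(P^2)=\Lambda(P\pi)=e(P\pi)$, which gives the second. □

**Lemma 4.2.** *Let $F\in\mathcal F_m$, $L\ge1$ and $\eta>0$. There are numbers $\lambda_n\to\infty$ and events $\Omega_{n,k}$ with the following properties for large $n$ and all $k\le\bar k$. First, $P(\Omega_{n,k}^c)\le C\exp(-\lambda_nka_k^2)$. Second, $|\hat z-z|+|\hat\beta-\beta|\le\eta$ on $\Omega_{n,k}$. Third, on $\Omega_{n,k}\cap\{|\zeta(k)|\le La_k\}$,*

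$$|\hat\gamma(k)-\gamma-\nu_k(Q_1)|+|\hat A(k)-A(n/k)-\nu_k(Q_2)|\le\eta a_k.$$

*Proof.* Let $k\le k_*$, $t=e^{S_k}$ and $\xi_j=\sum_{h<j}\zeta_h(k)$. Then
$$X_{(2^jk)}=U(t2^{-j}e^{-\xi_j}),\qquad \nu_k(x^j)=(z_0^{j+1}\xi_{j+1}-z_0^j\xi_j)/d_0.$$
Suppose that $|S_k-\ln(n/k)|\le1$ and $|\zeta(k)|\le La_k$. By (1.3) and Taylor's formula,

$$\frac{X_{(2^jk)}-X_{(2^{j+1}k)}}{c_0d_0t^\gamma}=\sum_{i=0}^mw_iz_i^j+\nu_k(x^j)+o(a_k),\tag{4.3}$$

where $w_0=1$, $w_i=c_id_it^{\rho_i}/d_0$ for $0<i<m$, and $w_m=d_mA(t)/d_0$. Indeed, the Taylor errors are $O(|\zeta|^2+|\zeta|\max_{i\ge1}|w_i|)=o(a_k)$. Since $t\ge e^{-1}\ln n$, all $o$-terms in this proof have nonrandom bounds that are uniform in $k$. The functional defined by (4.3) is $1+o(1)$ times $\Lambda_k$.

Fix a small $\eta'>0$ and define

$$\Omega_{n,k}=\big\{|S_k-\ln(n/k)|\le\eta',\ \ |S_{k_*}-\ln(n/k_*)|\le1,\ \ |\zeta(k_*)|\le\eta'a_{k_*}\big\}.$$

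Uniformly in $k\le\bar k$ we have $ka_k^2=o(k)$ and, by (4.1), $ka_k^2=o(k_*a_{k_*}^2)$. So (4.2) gives the probability bound.

At level $k_*$, apply Lemma 4.1 to (4.3) with $r=m+1$. Here $\min_i|w_i|=|w_m|\ge ca_{k_*}$, so $\omega\le C\eta'$ for large $n$. Hence $|\hat z-z|\le C\eta'$.

At level $k$, apply it with $r=m$ and $e(x^j)=w_mz_m^j+\nu_k(x^j)+o(a_k)$. Now $|e|\le CLa_k$, and $\omega=o(1)$ because $A(t)=o(t^{\rho_{m-1}})$. Linearizing the logarithm gives

$$-\log_2y_k+\frac{\Lambda_k(P_{m,k}^2)}{b_2(z)}=\gamma+e(Q_1)+o(a_k),\qquad\frac{\Lambda_k(P_{m,k}^2)}{b_1(z)}=e(Q_2)+o(a_k).$$

We have $Q_1(z_m)=0$ and $w_mQ_2(z_m)=A(t)$. Replacing $b_i(z)$ by $b_i(\hat z)$, and $A(t)$ by $A(n/k)$, costs at most $CL\eta'a_k$ for large $n$. It remains to take $\eta'$ small enough. □

**Lemma 4.3.** *In (1.5) let $2^{-3\beta/4}\le q\le2^{-\beta/4}$, and put $\eta_0=\min\{\frac14,(2^{\beta/8}-1)/(2^{\beta/8}+1)\}$.*

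*(a) For $j\ge l$, we have $\delta_j\le q^{j-l}|\alpha_l|$ and $|v_j-v_l|\le C\delta_l/M$.*

*(b) Let $r_0,\dots,r_l>0$ satisfy $r_{i+1}\le2^{-7\beta/8}r_i$. Suppose that $|g_i-\gamma|\le\eta_0r_i/M$ and $\big||\alpha_i|-r_i\big|\le\eta_0r_i$ for $i\le l$. Then $(v_l,\delta_l)=(g_l,|\alpha_l|)$, and $|v_j-\gamma|\le Cr_l/M$ for all $j\ge l$.*

*Proof.* Part (a) follows from $\delta_{i+1}\le q\delta_i$ by summing a geometric series. In (b), for $i<l$,
$$|\alpha_{i+1}|\le2^{-3\beta/4}|\alpha_i|\le q|\alpha_i|,\qquad|g_{i+1}-g_i|\le2\eta_0r_i/M\le|\alpha_i|/M.$$
By induction $(v_i,\delta_i)=(g_i,|\alpha_i|)$ for $i\le l$. Now apply (a). □

We next describe the limit of the two ingredients of (2.1). Let $\vartheta$ be uniform on $[0,1)$ and independent of $B$, and put $u_j=2^{\vartheta-j}$ for $j\in\mathbb Z$. Let $Z_M^N$ be the output of (1.5), with $q=2^{-\beta/2}$, for the pairs $(G(u_j),u_j^\beta+H(u_j))$, $j=-N,\dots,N$. Put

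$$K_M=\frac1{I_M(\beta)}\int_0^\infty\frac{du}{1+u\{u^\beta+H(u)\}^2/M^2},\qquad R_M=K_M^{-1/2}.$$

These variables are defined for all $z\in\Theta$ on one probability space.

**Lemma 4.4.** *As $N\to\infty$, $Z_M^N$ converges in probability to a limit $Z_M$. The pair $(Z_M,R_M)$ is continuous in probability in $z$. Uniformly on compact subsets of $\Theta$:*

*(a) $P(|Z_M|>x)\le C\exp(-cM^{1/\beta}x^{2+1/\beta})$ for all $x>0$;*

*(b) $EK_M\le C$, and $E|K_M-1|\to0$ as $M\to\infty$;*

*(c) for each $\lambda>0$, $E\exp(\lambda R_M^2)$ is bounded for all large $M$.*

*Proof.* All constants here are locally uniform in $z$. The variables $G(u)$ and $H(u)$ are centred normal with variance at most $C/u$. Consider the hypotheses of Lemma 4.3(b), with $0$ in place of $\gamma$ and $r_j=u_j^\beta$. Summing over the geometric grid shows that they hold at all $u_j\ge u$, outside an event of probability at most $C\exp(-cu^{1+2\beta}/M^2)$.

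Take $u=2^N$. Outside this event, the recursions started at $-N$ and at any $-N'<-N$ agree from index $-N$ on. By Lemma 4.3(a),
$$|Z_M^{N'}-Z_M^N|\le Cq^N|u_0^\beta+H(u_0)|.$$
So $Z_M^N$ converges in probability, locally uniformly in $z$. Each $Z_M^N$ is continuous in $z$, hence $Z_M$ is continuous in probability. For general $u$, Lemma 4.3(b) gives $|Z_M|\le Cu^\beta/M$ outside the exceptional event. This proves (a).

The substitution $u=M^{2/(1+2\beta)}v$ and Brownian scaling give

$$K_M\stackrel d=\frac1{I_1(\beta)}\int_0^\infty\frac{dv}{1+v\{v^\beta+H(v)/M\}^2}.\tag{4.4}$$

Splitting on $\{|H(v)|>v^\beta/2\}$ shows that the integrand has mean at most $C\min(1,v^{-1-2\beta})$. Dominated convergence along sequences $z^{(i)}\to z$, $M_i\to\infty$ proves (b). For fixed $M$, the same argument applied to the defining integral shows that $K_M$ is $L^1$-continuous in $z$.

Finally, restrict (4.4) to $[1,2]$. By Jensen's inequality, $R_M^2$ is stochastically bounded by $C+CM^{-2}\int_1^2H^2(v)\,dv$. A second application of Jensen's inequality gives
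$$Ee^{\lambda R_M^2}\le e^{C\lambda}\int_1^2Ee^{C\lambda H^2(v)/M^2}dv,$$
which proves (c). □

The next lemma uses successive approximation by mixtures, in the spirit of Keane and O'Brien (1994).

**Lemma 4.5.** *Let $\varepsilon>0$. There are probability measures $\mu_z$ on $\mathbb N\times\mathbb R$, continuous in $z\in\Theta$ in total variation, with the following property. If $(M,W)\sim\mu_z$ is independent of $(B,\vartheta)$, then $Z_M+R_MW\sim N(0,\varepsilon)$.*

*Proof.* The property is preserved under convex combinations of measures. By a locally finite partition of unity, it suffices to construct $\mu_z$ on a compact set $\Theta_0\subset\Theta$.

Let $\varphi$ be the $N(0,\varepsilon)$ density. For a continuous $h\ge0$ on $\Theta_0\times\mathbb R$ that vanishes for $|x|>L$, put

$$\mathcal K_Mh(z,x)=E\big[R_M^{-1}h\big(z,(x-Z_M)/R_M\big)\big].$$

If $h(z,\cdot)$ is the density of $W$, this is the density of $Z_M+R_MW$. In particular, $\mathcal K_M$ preserves integrals over $x$.

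The variable inside the expectation is bounded in $L^2$, since $ER_M^{-2}\le C$. By Lemma 4.4, $\mathcal K_Mh$ is therefore continuous, and it tends to $h$ uniformly on compact sets as $M\to\infty$. Moreover, the Cauchy–Schwarz inequality and Lemma 4.4(a),(c) give, for all large $M$,

$$\mathcal K_Mh(z,x)\le C\|h\|_\infty P(|Z_M|+LR_M\ge|x|)^{1/2}\le C'e^{-x^2/\varepsilon},$$

with $C'$ independent of $M,z,x$. Since $e^{-x^2/\varepsilon}/\varphi(x)\to0$ as $|x|\to\infty$, we obtain

$$\sup_{z,x}|\mathcal K_Mh-h|/\varphi\to0\qquad(M\to\infty).\tag{4.5}$$

Starting from $f_0=\varphi$, we construct continuous functions $f_j$ with
$$6^{-j}\varphi\le f_j\le\varphi,\qquad\int f_j(z,x)\,dx=2^{-j}.$$
Given $f_j$, choose a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ with $\int(1-\chi)\varphi\le2^{-j-2}$. Put

$$h_j=2^{-j-1}\chi f_j\Big/\int\chi f_j\,dx .$$

Then $h_j\le\frac23f_j$ and $\int h_j\,dx=2^{-j-1}$. By (4.5), there is $M_j$ with $|\mathcal K_{M_j}h_j-h_j|\le f_j/6$. So $f_{j+1}=f_j-\mathcal K_{M_j}h_j$ lies between $f_j/6$ and $f_j$ and has integral $2^{-j-1}$. This completes the induction.

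It follows that $\varphi=\sum_j\mathcal K_{M_j}h_j(z,\cdot)$ in $L^1$ for every $z$. The measure
$$\mu_z=\sum_{j\ge0}\delta_{M_j}\otimes h_j(z,w)\,dw,$$
where $\delta_{M_j}$ is a point mass, has the required property. Each term is continuous in total variation, and the series converges uniformly. □

*Proof of Theorem 2.1.* Lemma 4.2 with $k=\bar k$ gives the consistency of $\hat z$. For (ii), apply that lemma with $L=1$ and with $\min(\eta,\beta)/2$ in place of $\eta$. Then use $|\nu_k(Q_i)|\le C|\zeta(k)|$ and (4.2) with $x=c\eta a_k$.

If $k\asymp\kappa_n$, then $ka_k^2\asymp1$ and $|\zeta(k)|=O_P(a_k)$. Since $L$ and $\eta$ in Lemma 4.2 are arbitrary,

$$\hat\gamma(k)=\gamma+\nu_k(Q_1)+o_P(k^{-1/2}),\qquad\hat A(k)=A(n/k)+\nu_k(Q_2)+o_P(k^{-1/2}).\tag{4.6}$$

For $k\sim u\kappa_n$ we have $\sqrt{\kappa_n}A(n/k)\to su^\beta$. Lindeberg's theorem gives
$$\sqrt{\kappa_n}\,\zeta_h(k)\xrightarrow{d}\int_{2^hu}^{2^{h+1}u}v^{-1}dB(v),$$
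jointly in $h$ and finitely many $u$. As $sB$ is again a Brownian motion, (i) follows. □

We record a consequence for use in the next two proofs. We have $k_i/k_{i+1}\in[2,3]$. So, for large $n$, regular variation gives $a_{k_{i+1}}\le2^{-7\beta/8}a_{k_i}$ for all $i$ and $\theta$. In particular $k_ia_{k_i}^2\ge2^{l-i}k_la_{k_l}^2$ for $i\le l$. Summing the bounds of Theorem 2.1(ii) yields

$$P\big(k_0,\dots,k_l\text{ are all }(\eta_0/M)\text{-good}\big)\ge1-C\exp(-ck_la_{k_l}^2/M^2).\tag{4.7}$$

On this event Lemma 4.3(b) applies with $r_i=a_{k_i}$.

*Proof of Theorem 2.2.* **Step 1: fixed $M$.** Let $\theta$ be uniform on $[0,1)$ and independent of the sample. We claim that

$$\big(\sqrt{\kappa_n}(T_n^{M,\theta}-\gamma),\ \hat\kappa_M/\kappa_n\big)\xrightarrow d(sZ_M,K_M).\tag{4.8}$$

The fractional part $\vartheta$ of $\log_2(\bar k/\kappa_n)-\theta$ is uniform. After a shift of index, the levels $k_l$ are $\lfloor u_j\kappa_n\rfloor$. Let $V_n^N$ be the output of (1.5) using only $j=-N,\dots,N$. The recursion is continuous in its inputs, equivariant under shifts and sign changes of the $g_l$, and positively homogeneous. Conditioning on $\vartheta$ and using Theorem 2.1(i), we get $\sqrt{\kappa_n}(V_n^N-\gamma)\xrightarrow d sZ_M^N$.

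By (4.7), the full and shortened recursions have the same state at $j=-N$, outside an event of limiting probability at most $C\exp(-c2^N/M^2)$. Outside that event, Lemma 4.3(a) bounds the movement after $j=N$ by $C2^{-N\beta/4}|\hat A(\lfloor u_0\kappa_n\rfloor)|$. Hence $\sqrt{\kappa_n}(T_n^{M,\theta}-V_n^N)\to0$ in probability as $n\to\infty$ and then $N\to\infty$.

Next, write $I_M(\hat\beta)\hat\kappa_M/\kappa_n=\int_0^\infty J_n(u)\,du$. Here $J_n(u)\in[0,1]$ is the summand of (2.1) at $k=\lceil u\kappa_n\rceil$, taken to be zero if $k>\bar k$. Theorem 2.1(ii) with $\eta=\frac12$ and (4.1) give
$$EJ_n(u)\le CM^2u^{-1-\beta},\qquad u\ge1.$$
So the integral outside $[1/N,N]$ is negligible in the same iterated limit.

For a bounded continuous $f$ and an integer $p\ge0$,

$$E\Big[f\big(\sqrt{\kappa_n}(V_n^N-\gamma)\big)\Big(\int_{1/N}^NJ_n\Big)^p\Big]=\int_{[1/N,N]^p}E\Big[f\big(\sqrt{\kappa_n}(V_n^N-\gamma)\big)\prod_{i=1}^pJ_n(x_i)\Big]dx.$$

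By Theorem 2.1(i) and bounded convergence, this tends to the corresponding expression for $(G,H)$. The truncated integrals are bounded, so this proves joint convergence of the two truncated statistics. Letting $N\to\infty$ gives (4.8).

**Step 2: mixing.** Given the sample and $\theta$, draw $(M,W)$ from $\mu_{\hat z}$ and define $T_n$ by (2.1). Since $\hat z\to z$ in probability, $E\|\mu_{\hat z}-\mu_z\|_{TV}\to0$. In computing the limit we may therefore take $(M,W)\sim\mu_z$, independent of everything else.

By Theorem 2.1(ii), $\operatorname{sign}\hat A(\bar k)=s$ with probability tending to one. Conditioning on $(M,W)$ and using (4.8) and Lemma 4.5, we obtain

$$\sqrt{\kappa_n}(T_n-\gamma)\xrightarrow ds(Z_M+R_MW)\sim N(0,\varepsilon).$$

**Step 3: removing the external randomness.** Round $W$ to a multiple of $1/n$, and replace $(M,W)$ by $(1,0)$ if $M+|W|>n$. By tightness this changes $\sqrt{\kappa_n}T_n$ by $o_P(1)$. The offset $\theta$ enters only through $\lfloor2^{-\theta}\bar k\rfloor$. So the random input now takes $O(n^4)$ values, and its law is determined by $\hat z$. It can be generated from $\lfloor\sqrt n\rfloor$ fair bits with total variation error $O(n^42^{-\sqrt n})$.

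We obtain the bits by von Neumann's device. Take the first $\lfloor\sqrt n\rfloor$ pairs $(X_{2i-1},X_{2i})$ with distinct entries, and record which entry is larger. Since $F$ is nondegenerate, enough pairs exist with probability tending to one; otherwise put $T_n=0$. Given the unordered pairs, which determine all order statistics, the bits are independent and fair. The limit law is thus unchanged. The bits and all $\Lambda_k$ are location and scale invariant, and hence so is $T_n$. □

*Proof of Theorem 2.3.* For $k=k_l$, (2.2) follows from (4.7) and Lemma 4.3(b). Every $k\le\bar k$ is within a factor $3$ of some $k_l$, so (4.1) gives the general case. Taking $k\sim u\kappa_n$ with $2Cu^\beta/M=x$ gives (2.3).

For (2.4), let $k'=\lceil M^{2/(1+2\beta)}\kappa_n\rceil$, so that $k'a_{k'}^2/M^2\to1$. Let $i_*$ be the largest $i$ with $2^ik'\le\bar k$, and let $x_i$ be the error threshold in (2.2) at level $2^ik'$. By (4.1),

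$$x_i^2\le C16^{\beta i}/k',\qquad p_i:=P(|T_n^{M,\theta}-\gamma|>x_i)\le Ce^{-c2^i}.$$

Therefore

$$E(T_n^{M,\theta}-\gamma)^2\le x_0^2+\sum_{i<i_*}x_{i+1}^2p_i+(n+|\gamma|)^2p_{i_*}\le\frac C{k'}+o(1/n),$$

because $2^{i_*}$ grows like a positive power of $n$. □

*Proof of Theorem 2.4.* We use tail perturbations of the kind in Hall and Welsh (1984), together with the change of measure of Brown and Low (1996), along a sparse sequence of sample sizes.

Let $\Sigma(t)=\sum_{i=0}^mt^{\rho_i}$. Choose $t_0$ such that $t_0^{-\beta}\le1/10$ and $t\Sigma'(t)/\Sigma(t)\ge-1/2$ for $t\ge t_0$. For a finite or infinite sequence with $t_j\ge t_{j-1}+1$, put $\Delta_j=2^{-j}t_j^{-\beta}$ and

$$w(t)=t\,\Sigma(t)\prod_{j\ge1}\max(1,t/t_j)^{\Delta_j},\qquad U(t)=\int_1^tw(y)\frac{dy}y .$$

With $\gamma=1+\sum_j\Delta_j$ and $c_0=\prod_jt_j^{-\Delta_j}>0$, we have
$$w(t)=c_0t^\gamma\Sigma(t)\exp\Big\{\sum_{t_j>t}\Delta_j\ln(t_j/t)\Big\}.$$
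The exponent is at most $\beta^{-1}t^{-\beta}\sum_{t_j>t}2^{-j}=o(t^{-\beta})$. So (1.3) holds with $A(t)=t^{-\beta}$.

Let $w_j,U_j,F_j,\gamma_j,P_j$ correspond to $t_1,\dots,t_j$. We compare $F_j$ with $F_{j-1}$. They agree below $U_j(t_j)$. For $t>t_j$ define $\tau\ge t$ by $U_{j-1}(\tau)=U_j(t)$. On $[t_0,\infty)$ the slope of $\ln w_{j-1}$ against $\ln t$ lies in $[\frac12,2]$. Hence

$$\begin{aligned}2w_{j-1}(t)\{(\tau/t)^{1/2}-1\}&\le\int_t^\tau w_{j-1}(y)\frac{dy}y=\int_{t_j}^tw_{j-1}(y)\{(y/t_j)^{\Delta_j}-1\}\frac{dy}y\\&\le2w_{j-1}(t)\{(t/t_j)^{\Delta_j}-1\}.\end{aligned}$$

Thus $\tau/t\le(t/t_j)^{2\Delta_j}$. The likelihood ratio $\ell=dF_j/dF_{j-1}$ at $U_j(t)$ equals $\tau w_{j-1}(\tau)/\{tw_j(t)\}$, so $|\ln\ell|\le5\Delta_j\ln(t/t_j)$. Under $F_j$ the variable $t$ is standard Pareto, and therefore

$$E_{j-1}(\ell-1)^2=E_j(\ell+\ell^{-1}-2)\le\frac1{t_j}\Big(\frac1{1-5\Delta_j}+\frac1{1+5\Delta_j}-2\Big)\le\frac{100\Delta_j^2}{t_j}.$$

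By the Cauchy–Schwarz inequality, every event $\mathcal E$ based on $n$ observations satisfies

$$P_j(\mathcal E)\le P_{j-1}(\mathcal E)^{1/2}\exp(50n\Delta_j^2/t_j).\tag{4.9}$$

Suppose that the theorem is false, and put $p=2+1/\beta$. We choose the $t_j$ and sample sizes $n_j$ recursively, with $n_0=1$. Let $C_j=2j+100\cdot2^{j/\beta}(j+1)^p$. Since the conclusion fails for $F_{j-1}$, there is $x_j\ge1$ such that
$$\mathcal E_j=\{\sqrt{\kappa_n}|\tilde\gamma_n-\gamma_{j-1}|>x_j\}$$
has $P_{j-1}$-probability at most $\exp(-C_jx_j^p)$ for all large $n$. Put

$$\Delta_j=(j+1)x_j\kappa_n^{-1/2},\qquad t_j=(2^j\Delta_j)^{-1/\beta}.$$

Choose $n=n_j>n_{j-1}$ so large that also $t_j\ge t_{j-1}+2^jn_{j-1}$. As $\kappa_n^{p/2}=n$, we have $n\Delta_j^2/t_j=2^{j/\beta}\{(j+1)x_j\}^p$. So (4.9) gives $P_j(\mathcal E_j)\le e^{-j}$.

Let $F$ correspond to the whole sequence. Since $U=U_j$ on $[1,t_{j+1}]$, samples of size $n_j$ from $F$ and $F_j$ can be coupled to differ with probability at most $n_j/t_{j+1}\le2^{-j}$. Thus $P_F(\mathcal E_j)\to0$. Outside $\mathcal E_j$, the inequality $\gamma-\gamma_{j-1}\ge\Delta_j$ gives $\sqrt{\kappa_{n_j}}|\tilde\gamma_{n_j}-\gamma|\ge j$. For this $F$ the upper limit in the theorem equals one for every $x$, a contradiction. □

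*Proof of Corollary 2.1.* Take a power of two $k'\in[\kappa_n,2\kappa_n)$. Then $\hat k\ge\frac12\min\{k',\hat A^{-2}(4^{m+1}k')\}$, so $\kappa_n/\hat k=O_P(1)$ by (4.6).

Conversely, suppose that $\hat k\ge x\kappa_n$. Then some power of two $k'\ge x\kappa_n$ has $\hat A^2(4^{m+1}k')\le1/(x\kappa_n)$. For large $x$, (4.1) shows that $4^{m+1}k'$ is not $\frac12$-good. Summing Theorem 2.1(ii) over $k'$ bounds the probability of this by $Ce^{-cx}$.

Hence, with probability arbitrarily close to one, $\hat k$ lies in a set of boundedly many levels of order $\kappa_n$. By (4.6),

$$\sqrt{\hat k}\,(\hat\gamma(\hat k)-\gamma)=\sqrt{\hat k}\,\nu_{\hat k}(Q_1)+o_P(1).$$

The event $\{\hat k=k\}$ depends only on the $Y_l$ with $l\ge4^{m+1}k$. The variable $\nu_k(Q_1)$ depends only on those with $l<4^{m+1}k$. Consequently

$$P\big(\sqrt{\hat k}\,\nu_{\hat k}(Q_1)\le y\big)=\sum_kP(\hat k=k)\,P\big(\sqrt k\,\nu_k(Q_1)\le y\big).$$

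Since $\sqrt k\,\nu_k(Q_1)\xrightarrow dN(0,\sigma^2(z))$ as $k\to\infty$, and $\hat k\to\infty$ in probability, the sum converges to the $N(0,\sigma^2(z))$ distribution function. Finally, $\sigma(\hat z)\to\sigma(z)$ in probability. □
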